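# Hubs Separate Trickle from Diffusion: Source Anonymity on Power-Law P2P Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fanti and Viswanath showed that Bitcoin's two flooding protocols, trickle and diffusion, both reveal their source with constant probability on regular trees. Their adversary is an eavesdropper with $\theta$ connections to every node. We show that this similarity breaks down on networks with hubs. We study the configuration model with minimum degree $d\ge\theta$ and power-law degree exponent $\gamma$, as the number of nodes tends to infinity. Under trickle, we compute the optimal probability of detection exactly, and it is at least $1/2$ for every $\gamma>2$. Under diffusion with $2<\gamma<3$, it equals $(\theta/d)^{\beta}$ up to a factor $O(\log^5 d)$, where $\beta=1$ for $\gamma\le 8/3$ and $\beta=(3-\gamma)/(2\gamma-5)$ for $\gamma>8/3$. The upper bound holds for every estimator, even when the adversary knows the graph, the start time and every timestamp. For $\gamma>3$, diffusion is again detected with constant probability.

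## 1. Introduction

Bitcoin nodes announce transactions by flooding them over a peer-to-peer (P2P) network. An attacker who connects to many nodes can time these announcements and guess where a transaction started [1]. In 2015, Bitcoin replaced a round-based protocol, *trickle*, by one with independent exponential delays, *diffusion*.

Fanti and Viswanath [2] asked whether the replacement helped. On $d$-regular trees, as $d$ grows, they proved that the optimal probability of detection tends to $1/2$ for trickle and is at least about $0.307$ for diffusion. They concluded that the two protocols offer similarly poor anonymity.

**Irregular networks.** The measured Bitcoin network has some nodes of very high degree [3]. In simulations on that network, Fanti and Viswanath noticed that irregularity affects the two protocols differently, and they left the explanation open [2, Section 5.1]. One difference is easy to see. Under trickle, a hub sends one message per round, like any other node. Under diffusion, it sends at a rate proportional to its degree. We show that this can change the order of the probability of detection.

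### 1.1 Problem and Contributions

We keep the protocols and the adversary of [2], and replace the regular tree by a random graph with power-law degrees.

**(1) Analysis of trickle.** We find the exact limiting probability of detection. Hubs help the adversary: as $d/\theta\to\infty$, the limit is $(\gamma-1)/(2\gamma-3)>1/2$.

**(2) A limit on every attack against diffusion.** For $2<\gamma<3$, no estimator has a limiting probability of detection above $C(\theta/d)^\beta\log^5d$. This is our main result. For fixed $\theta$, it separates the two protocols by a power of $d$.

**(3) Matching attacks.** We attain the exponent $\beta$ throughout this range. The first-timestamp estimator attains it exactly when $\gamma\le 8/3$.

**Table 1.** Optimal probability of detection as the network size tends to infinity. The trickle column also takes $d/\theta\to\infty$. The notation $\tilde\Theta$ hides a factor of at most $C\log^5d$.

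| Degree exponent | Trickle | Diffusion |
|---|---|---|
| $2<\gamma\le 8/3$ | $\frac{\gamma-1}{2\gamma-3}$ | $\tilde\Theta(\theta/d)$ |
| $8/3<\gamma<3$ | $\frac{\gamma-1}{2\gamma-3}$ | $\tilde\Theta\big((\theta/d)^{(3-\gamma)/(2\gamma-5)}\big)$ |
| $\gamma>3$ | $\frac{\gamma-1}{2\gamma-3}$ | $\Theta(1)$ |

**Paper structure.** Section 2 gives the model. Sections 3 and 4 treat trickle and diffusion. Section 5 compares them, and Section 6 covers related work. The proofs are in Appendix A.

## 2. Model and Problem Statement

### 2.1 Network Model

Fix $\gamma>2$ and an integer $d\ge4$. Let $D$ be an integer random variable with
$$\mathbb P(D\ge k)=(d/k)^{\gamma-1},\qquad k=d,d+1,\dots$$
The network $G_n$ is the configuration model on $n$ nodes. Each node receives an independent copy of $D$ as its number of half-edges, one half-edge is added if the total is odd, and the half-edges are paired uniformly. Parallel edges count as separate links.

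Put $\alpha=\gamma-2$. The *forward degree* $\xi$ has law
$$\pi_k=\mathbb P(\xi=k)=(k+1)\,\mathbb P(D=k+1)/\mathbb ED .$$
Throughout, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $\gamma$. We have $\mathbb ED\asymp d$, $\xi\ge d-1$, and $\mathbb P(\xi\ge x)\asymp(d/x)^\alpha$ for $x\ge d-1$.

### 2.2 Spreading Protocols

A uniformly random source $v^*$ creates a message at time $0$. Node $v$ first holds it at time $X_v$.

Under **trickle**, a node orders its links uniformly at random, including links to the adversary and omitting the link on which the message arrived. It then uses one link per round, starting in round $X_v+1$. Our results are the same if it also skips neighbors that already hold the message.

Under **diffusion**, each link has an independent $\mathrm{Exp}(1)$ delay. Equivalently, the edges carry independent $\mathrm{Exp}(1)$ weights $\omega$, and $X_v$ is the weighted distance from $v^*$ to $v$.

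### 2.3 Adversarial Model

The **eavesdropper** of [2] has $\theta$ additional links to each node, where $1\le\theta\le d$. It never relays. It knows $G_n$ and the start time. For every node $v$, it records the first time $\tau_v$ at which $v$ sends it the message, and we say that $v$ *reports* at that time. Under diffusion, the differences $\tau_v-X_v$ are independent $\mathrm{Exp}(\theta)$ variables. The adversary may wait for all reports.

### 2.4 Problem Statement

An estimator $\mathtt M(\boldsymbol\tau,G_n)$ outputs one node. Its probability of detection is $\mathbb P(\mathtt M=v^*)$, averaged over the graph, the source and the spreading. The maximum-likelihood (ML) estimator is optimal. We write $p_n^{\rm tri}$ and $p_n^{\rm diff}$ for its probability of detection under the two protocols. We study these as $n\to\infty$ with $\gamma,d,\theta$ fixed.

## 3. Analysis of Trickle

**Theorem 3.1.** *Let $\gamma>2$, and let $\xi'$ be an independent copy of $\xi$. Then*
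$$\lim_{n\to\infty}p_n^{\rm tri}=\mathbb E\Big[\frac{\theta}{D+\theta}\Big]+\frac{\mathbb ED}{2}\,\mathbb E\Big[\frac1{\theta+1+\min(\xi,\xi')}\Big].\tag{1}$$
*This quantity is at least $1/2$, and it tends to $(\gamma-1)/(2\gamma-3)$ as $d/\theta\to\infty$.*

(Proof in Section A.2.)

The proof adapts the ball centrality argument of [2], which recovers the first edge used but not its direction. On an irregular graph, the endpoint of smaller degree is the more likely sender. This gives the gain over $1/2$.

## 4. Analysis of Diffusion

Define
$$\beta=\begin{cases}1,&2<\gamma\le 8/3,\\[2pt] \dfrac{3-\gamma}{2\gamma-5},&8/3<\gamma<3.\end{cases}$$

### 4.1 First-Timestamp Estimator

The first-timestamp estimator outputs the first node to report.

**Proposition 4.1.** *For $2<\gamma<3$ and all sufficiently large $n$, its probability of detection lies between $c\theta/d$ and $C\theta/d$.*

(Proof in Section A.3.)

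### 4.2 Estimators That Use the Graph

If the first two reports come from different branches of the source, then the source lies on the path between the reporters. For $\gamma<3$, this path typically has a bounded number of low-degree nodes, and we can guess among them. For $\gamma>3$, we use the meeting point of the first three reporters.

**Theorem 4.2.** *If $2<\gamma<3$, then $\liminf_n p_n^{\rm diff}\ge c(\theta/d)^\beta$. If $\gamma>3$, then $\liminf_n p_n^{\rm diff}\ge c$.*

(Proof in Section A.4.)

### 4.3 Maximum-Likelihood Estimator

For $\gamma<3$, these attacks use at most two reports. The remaining reports do not improve the exponent.

**Theorem 4.3.** *If $2<\gamma<3$, then*
$$\limsup_{n\to\infty}p_n^{\rm diff}\le C\,(\theta/d)^\beta\log^5d .$$

(Proof in Section A.5.)

*Outline.* The infection reaches the largest hubs at an *explosion time* of order $1/d$, through one neighbor $z$ of the source. It then returns from the hubs to every part of the network. We show that the timestamps are usually almost as likely if $z$ created the message slightly later. An estimator can output only one of the many neighbors of $z$, so it usually fails.

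The difficulty lies in the other branches of the source. They receive the message early, and the adversary can combine weak evidence from many of their nodes. We bound this evidence by a recursion for Hellinger distances. The recursion contracts because a node whose infection time can be estimated accurately tends to have many infected neighbors, any of which could have infected it.

## 5. Discussion

### 5.1 Comparison: Trickle vs. Diffusion

Take $\gamma=5/2$ and $\theta=1$, and let $d$ grow after $n$. Trickle is detected with probability tending to $3/4$, and diffusion with probability $O(d^{-1}\log^5d)$. The networks are locally tree-like, and their mean degree is about $3d$.

The constant-order lower bound of [2] for diffusion therefore extends to all $\gamma>3$ and to no $\gamma\in(2,3)$. Fanti and Viswanath suggest improving anonymity by breaking the symmetry of the protocol. Theorem 4.3 shows that the topology alone can have this effect, even though every node treats all its links alike.

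### 5.2 Open Problems

We have not determined the logarithmic factors or the behavior of diffusion at $\gamma=3$. Our results concern one message and take $n\to\infty$ first, so the largest hubs have unbounded degree. They give no numerical guarantee for the deployed network, where nodes limit their connections. It would be useful to know how large the hubs must be for the separation to appear.

## 6. Related Work

**Bitcoin and anonymity.** The closest work is [2], from which we take the protocols, the adversary and ball centrality. Dandelion [4] and Dandelion++ [5] obtain anonymity by changing the protocol. Bellet et al. [6] and Guerraoui et al. [7] study the differential privacy of gossip against curious nodes. We know of no earlier bound on all eavesdropper estimators for diffusion on power-law networks.

**Rumor source detection.** Shah and Zaman [8] prove that detection has positive probability on a class of random trees, given a snapshot of the infected set. Zhu and Ying [9] prove possibility and impossibility results for snapshots on Erdős–Rényi graphs. Rácz and Richey [10] locate a source from three independent snapshots, using a meeting-point idea like ours for $\gamma>3$. Contracting a divergence along a tree is a standard method in reconstruction problems [11].

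**First-passage percolation.** Bhamidi, van der Hofstad and Hooghiemstra [12] identified weighted distances for $2<\gamma<3$ through explosion times. We use their theorem and their description of the growing infection. Deijfen and van der Hofstad [13] showed that one of two competing infections takes all but finitely many nodes. Their picture underlies our proof, which must also determine whether the losing branches are statistically visible.

## 7. Conclusion

On large power-law networks with $2<\gamma<3$, trickle and diffusion differ in anonymity by a power of the minimum degree, for fixed $\theta$. We have determined that power. It changes form at $\gamma=8/3$, above which the first-timestamp estimator loses a polynomial factor.

## A. Proofs

### A.1 Preliminaries

Let $\mathcal T$ be the Galton–Watson tree whose root $o$ has $D$ children and whose other nodes have $\xi$ children. Give its edges independent $\mathrm{Exp}(1)$ weights. The configuration model converges locally in probability to this tree [14, Chapter 4]. We couple them so that, for every fixed radius, the weighted neighborhoods of $v^*$ and $o$ agree with probability tending to one (w.h.p.).

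Let $V_v^{(r)}$ be the least weight of a downward path of $r$ edges from $v$. By König's lemma, $V_v=\lim_rV_v^{(r)}$ is the least weight of an infinite downward path. It is also the time at which an infection spreading down from $v$ becomes infinite. Write $V$ for a variable with the law of $V_v$, $v\ne o$.

Consider the infection spreading through a *bundle* of $m$ edges at the root. Let $\xi_1,\xi_2,\dots$ be the forward degrees of its nodes in order of infection. These are i.i.d. After $i$ infections, the number of active edges and the elapsed time are
$$S_i=m+\sum_{l\le i}(\xi_l-1),\qquad \sigma_i=\sum_{l=0}^{i-1}E_l/S_l,$$
where the $E_l$ are independent $\mathrm{Exp}(1)$ variables. The next edge used is uniform among the active edges.

For $i\ge1$ we have $S_i\ge\max_{l\le i}(\xi_l-1)\ge d/2$. Hence $\mathbb P(d/S_i>y)\le e^{-ciy^\alpha}$. For $\alpha<1$, integration gives
$$\mathbb E[1/S_i]\le Ci^{-1/\alpha}/d,\qquad \mathbb E\sigma_\infty\le 1/m+C/d.\tag{2}$$

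### A.2 Proof of Theorem 3.1

*Upper bound.* Tell the adversary which link is used in round 1, but hide its direction if it is honest. We may ignore loops and parallel edges at its endpoints, at a cost of $o(1)$.

If the link is $\{u,w\}$, then after round 1 both nodes hold the message and have uniformly ordered remaining links. The observations thus have the same law whichever node is the source. The two directions have prior probabilities $1/(n(D_u+\theta))$ and $1/(n(D_w+\theta))$, where $D_u$ is the degree of $u$. Hence
$$p_n^{\rm tri}\le\frac1n\,\mathbb E\Big[\sum_u\frac\theta{D_u+\theta}+\sum_{\text{edges }uw}\frac1{\theta+\min(D_u,D_w)}\Big]+o(1),$$
and the right side converges to (1).

*Lower bound.* Let $h$ denote hop distance, and fix a time $t$. As in [2], intersect the balls $\{q:h(q,v)\le\tau_v-1\}$ over all nodes with $\tau_v\le t$. Output a node of least degree in the intersection, breaking ties uniformly. W.h.p. all these balls lie in a tree neighborhood of $v^*$.

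If $v^*$ reports in round 1, the intersection is $\{v^*\}$. Otherwise $v^*$ sends to an honest neighbor $w$. Every ball contains both nodes, since either could have produced the history.

From round 2 on, follow two paths, one from $w$ and one from $v^*$. In each round, extend each path along the link used by its current endpoint, stopping if that link leads to the adversary. Each new node stops its path with probability $\mathbb E[\theta/(\theta+\xi)]>0$. So both paths stop by time $t$ with probability tending to one as $t\to\infty$.

Their endpoints $x$ and $y$ satisfy $\tau_x-1=h(v^*,x)$ and $\tau_y-1=h(w,y)$. These radii sum to $h(x,y)+1$. A node in both balls must therefore lie on the path from $x$ to $y$, and must be $v^*$ or $w$. Letting $n\to\infty$ and then $t\to\infty$ attains (1).

*The remaining claims.* The second term of (1) is at least $\frac12\mathbb ED\;\mathbb E[1/(\theta+1+\xi)]=\frac12\mathbb E[D/(D+\theta)]$, so (1) is at least $1/2$. As $d/\theta\to\infty$, we have $\mathbb ED/d\to(\alpha+1)/\alpha$, and $\min(\xi,\xi')/d$ converges in law to a variable with tail $x^{-2\alpha}$ on $[1,\infty)$. So (1) tends to
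$$\frac{\alpha+1}{2\alpha}\cdot\frac{2\alpha}{2\alpha+1}=\frac{\gamma-1}{2\gamma-3}.\qquad\square$$

### A.3 Proof of Proposition 4.1

The source reports before infecting anyone with probability at least $\mathbb E[\theta/(\theta+D)]-o(1)\ge c\theta/d$.

Conversely, suppose $i+1$ nodes are infected and none has reported. Then the source reports first with probability at most $1/(i+1)$. Applying (2) to all edges of the root, the upper limit of the probability of detection is at most $\theta\,\mathbb E\sigma_i+1/(i+1)\le C\theta/d+1/(i+1)$. Let $i\to\infty$. $\square$

### A.4 Proof of Theorem 4.2

Proposition 4.1 covers $\gamma\le8/3$. For the other cases, set
$$(b,k)=\big(2,\lceil(d/\theta)^{\alpha/(2\alpha-1)}\rceil\big)\ \text{ if }\tfrac23<\alpha<1,\qquad (b,k)=\big(3,\lceil d/\theta\rceil\big)\ \text{ if }\alpha>1 .$$
With probability at least $1/2$, the root of $\mathcal T$ has degree at most $2d$. Condition on such a degree. Split the root's edges into $b$ equal bundles, leaving at most two over. Call a node *small* if its degree is at most $2d$.

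We claim that, with probability at least $1/2$, a given bundle has the following properties.

1. $\theta\sum_{i<3k}i(\sigma_{i+1}-\sigma_i)\le C$.
2. Both $\sigma_{2k}-\sigma_k$ and $\sigma_{3k}-\sigma_{2k}$ exceed $c/(\theta k)$.
3. $[\sigma_k,\sigma_{3k}]$ lies in a deterministic interval $I\subset[0,C(1+\log(d/\theta))/d]$ of length $C/d$.
4. If $\alpha<1$, at least half of the first $k$ nodes have at most $C$ small ancestors.

It suffices to check that each property has probability close to one for suitable constants.

*Case $\alpha<1$.* Properties 1 and 3 follow from (2), Markov's inequality and $k^{2-1/\alpha}\asymp d/\theta$. Truncating the $\xi_l$ shows that $S_{3k}\le Cdk^{1/\alpha}$ with probability close to one, which gives property 2.

Given the $\xi_l$, the fraction of active edges below the $i$th node is a martingale starting at $\xi_i/S_i$. Each later node thus descends from the $i$th with probability $\xi_i/S_i$. Its expected number of small ancestors is at most $1+2d\sum_{i\ge1}\mathbb E[1/S_i]\le C$, which gives property 4.

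*Case $\alpha>1$.* Here $S_i\ge cd(i+1)$ and $\mathbb ES_i\le Cd(i+1)$. This gives properties 1 and 2, and also $\mathbb E(\sigma_{3k}-\sigma_k)\le C/d$.

Fix $1<p<\min(\alpha,2)$. Independent centered variables satisfy $\mathbb E|\sum Y_l|^p\le2\sum\mathbb E|Y_l|^p$ [15], so $\mathbb E|S_i-\mathbb ES_i|\le Cdi^{1/p}$. Therefore $\sum_i\mathbb E|1/S_i-1/\mathbb ES_i|\le C/d$. Also, $\sum_{i<k}(E_i-1)/S_i$ has variance at most $C/d^2$. Hence $\mathbb E|\sigma_k-\sum_{i<k}1/\mathbb ES_i|\le C/d$, which gives property 3.

*Reports.* Realize each report as the first point of a rate-$\theta$ Poisson process started at the node's infection. Given properties 1–4, the following event has probability at least $c$: the bundle has exactly one such point by time $\sigma_{3k}$, the point lies in $[\sigma_k,\sigma_{2k}]$, and, if $\alpha<1$, its node has at most $C$ small ancestors.

Cut $I$ into $J\le C\theta k/d$ pieces, each shorter than the bound in property 2. The bundles are i.i.d. By convexity, with probability at least $c/J^{b-1}$ they all have properties 1–4 and this event, with their reports in the same piece. Independently, with probability at least $c$, the source neither reports nor uses a leftover edge before the end of $I$. The first $b$ reports then come from different bundles.

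If $b=3$, the source is the meeting point of the three reporters, and $J\le C$. If $b=2$, output a uniformly random small node on the path between the two reporters. This succeeds with probability at least
$$\frac cJ\ge \frac{cd}{\theta k}\asymp(\theta/d)^{(1-\alpha)/(2\alpha-1)}=(\theta/d)^\beta.$$
These events involve finitely many nodes, so the bounds transfer to $G_n$ by local convergence. $\square$

### A.5 Proof of Theorem 4.3

From now on $0<\alpha<1$.

#### A.5.1 Explosion times

Let $F$ be the generating function of $\xi$, and let $\varphi(t)=\mathbb P(\omega+V>t)$ for an independent $\mathrm{Exp}(1)$ weight $\omega$. Then $\mathbb P(V>t)=F(\varphi(t))$ and $\varphi'=F(\varphi)-\varphi$. The hazard rate
$$\kappa=-\varphi'/\varphi=1-\mathbb E\varphi^{\xi-1}$$
is nondecreasing and at most $1$.

**Lemma A.1.** *Let $a=\alpha/(1-\alpha)$. For $t>0$,*
$$\kappa(t)\asymp\mathbb P(V\le t)\asymp\min(1,dt)^a,\qquad -\log\varphi(t)\asymp t\kappa(t).$$
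*In particular, $\kappa(2t)\le C\kappa(t)$. Moreover, $F'(\varphi)=1+(\log|\varphi'|)'$, and $F'(\varphi(t))\le C/t$ for $t\le1$.*

*Proof.* By (2) with $m=1$, the series $\omega+V=\sum E_i/S_i$ converges. Making finitely many $E_i$ small shows that it is arbitrarily small with positive probability. So $\Lambda=-\log\varphi$ is positive for $t>0$.

The tail of $\xi$ gives $\mathbb E\min(1,g\xi)\asymp\min(1,dg)^\alpha$ for $g>0$. Thus both $\Lambda'=\kappa$ and $1-F(\varphi)$ are of order $\min(1,d\Lambda)^\alpha$. Integrating proves the displayed estimates.

The identity follows by differentiating $\varphi'=F(\varphi)-\varphi$. Finally, convexity gives $F'(\varphi)\le(1-F(\varphi))/(1-\varphi)\le C/t$. $\square$

We use the following result [12, Theorem 3.2(b)], in the form stated in [13, Proposition 2.1(e)]. Consider the configuration model with i.i.d. degrees $D\ge2$ whose tail is between two constant multiples of $x^{-(\gamma-1)}$, where $2<\gamma<3$, and with $\mathrm{Exp}(1)$ weights. Then the weighted distance between two uniform nodes converges in law to the sum of two independent copies of $V_o$.

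**Lemma A.2.** *Let $U$ be a subtree containing $v^*$, chosen from its unweighted neighborhood of fixed radius. Let $\rho$ be the weighted distance in $G_n$ after deleting the edges of $U$. For distinct leaves $\ell,\ell'\neq v^*$ of $U$, we have $\rho(\ell,\ell')\to V_\ell+V_{\ell'}$ in probability.*

*Proof.* For each $r$, w.h.p. $\rho(\ell,\ell')\ge V^{(r)}_\ell+V^{(r)}_{\ell'}$. This proves the lower bound.

Let $W_u$ be the least weight of a path in $G_n$ from $u$ to a node $r$ hops away. We take $n\to\infty$ and then $r\to\infty$. For two uniform nodes, w.h.p. $\mathrm{dist}(u,u')\ge W_u+W_{u'}$. Both sides have the same limit law, so their difference tends to zero in probability.

Fix $\epsilon>0$. The fraction of nodes with $W_u\le\epsilon$ is bounded away from zero. So w.h.p. one of them, $u_0$, satisfies $\mathrm{dist}(u,u_0)\le W_u+2\epsilon$ for all but a vanishing fraction of nodes $u$. The degrees are uniformly integrable, so the exceptional nodes w.h.p. avoid any fixed-radius neighborhood of $v^*$.

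On the optimal infinite paths from $\ell$ and $\ell'$, choose $u$ and $u'$ with $V_u,V_{u'}\le\epsilon$. Then w.h.p. $\mathrm{dist}(u,u')\le6\epsilon$. If every edge of $U$ weighs more than $6\epsilon$, this path avoids those edges, and $\rho(\ell,\ell')\le V_\ell+V_{\ell'}+6\epsilon$. Let $\epsilon\to0$. $\square$

**Parameters.** Put $L=\log d$ and $\eta=(\theta/d)^\beta L^5$. We may assume that $d$ is large and $\eta\le1$, since otherwise the theorem is trivial. Set
$$\delta_0=d^{-3},\qquad t_0=(\theta/d)^\beta L^3/d,\qquad t_1=C_0L/d,$$
where $C_0$ is large enough that $\varphi(t_1)^d\le1/d$. Then $d^{-2}\le t_0\le1/d$. Since $\max(a,2)=1+1/\beta$, Lemma A.1 gives
$$\frac t{\kappa(t)}\le \frac{C}{d}(dt)^{-1/\beta}\le\frac{C}{\theta L^3}\cdot\frac{t_0}t\qquad(t_0\le t\le1/d).\tag{3}$$
This inequality determines the exponent $\beta$.

**Hellinger distance.** We identify measures with their densities. Write $|\mu|$ for the total mass, $\bar\mu=\mu/|\mu|$, and $H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$. The function $H$ is a metric. Its square is subadditive over sums and integrals of pairs of measures, and over products of probability measures. Also,
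$$\mu(\mu>4\nu)\le4H^2(\mu,\nu),\qquad H^2(\bar\mu,\bar\nu)\le H^2(\mu,\nu)/\sqrt{|\mu||\nu|}.\tag{4}$$

#### A.5.2 An experiment on a finite tree

In this experiment, time $0$ represents the explosion. Take a Galton–Watson tree with offspring $\xi$ and top node $v$, cut at depth $j$. Each leaf $\ell$ has an independent mark $V_\ell$ with the law of $V$, and receives the message from outside at time $V_\ell$. Messages cross edges in both directions, and nodes report as usual.

The *record* consists of the tree, the marks, all timestamps, and the times $X_\ell$ of the leaves. We replace $X_\ell$ by a symbol $*$ when $X_\ell=V_\ell$. We always restrict to outcomes with
$$X_\ell\ge-V_\ell\quad\text{for every leaf }\ell,\tag{5}$$
which means that no explosion occurs before time $0$. Define three measures on records.

- For $P_u$, node $v$ is also given the message at time $u\in\mathbb R$. We restrict to $X_v=u$.
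- For $N_u\,du$, only the leaves are given the message. We restrict to $X_v\in du$, where $u>0$.
- For $Q_y$, an extra parent holds the message from time $y\in\mathbb R$ and is joined to $v$ by an $\mathrm{Exp}(1)$ edge. We restrict to outcomes in which no copy reaches that parent before $y$.

Let $\omega$ be the weight of the extra edge. For either sign of $y$, the restrictions on $Q_y$ say that $\omega+\min_\ell(\mathrm{dist}(v,\ell)+V_\ell)\ge|y|$. Hence $|Q_y|=\varphi(|y|)$.

Either the parent infects $v$, or $v$ is infected from below at a time $u$ with $\omega>|u-y|$. Therefore
$$Q_y=\int_y^\infty e^{-(u-y)}P_u\,du+\int_0^\infty e^{-|u-y|}N_u\,du.\tag{6}$$
It follows that, for $\delta>0$,
$$Q_y=A+\int_y^{y+\delta}e^{-(u-y)}P_u\,du,\qquad\text{where } e^{-\delta}Q_{y+\delta}\le A\le e^{\delta}Q_{y+\delta}.\tag{7}$$

Let $R_u$ be the law of $u+\mathrm{Exp}(\theta)$. The subtrees of the children are independent, so at depth $j+1$,
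$$P_u=\sum_k\pi_k\,\varphi(|u|)^k\,\bar P_u^k,\qquad \bar P^k_u:=R_u\otimes\bar Q_u^{\otimes k},\tag{8}$$
where $Q_u$ is taken at depth $j$.

Under $N_u$, one child delivers the message at time $u$. Its factor $Q_u$ is replaced by $M_u=\int_0^ue^{-(u-u')}N_{u'}\,du'$, also at depth $j$. We have $M_u\le Q_u$ by (6), and $|M_u|=-\varphi'(u)$. Thus
$$N_u=\lambda_uP_u,\tag{9}$$
where $\lambda_u$ is the sum of $M_u/Q_u$ over the children's records. Under $\bar P_u^k$, it is a sum of $k$ independent $[0,1]$-valued variables of mean $\kappa(u)$.

At depth $0$, the measures $Q_y$ have densities with respect to a common measure. By (6), (8) and (9), so do all three families at each depth $j\ge1$.

#### A.5.3 After the explosion

At depth $j\ge1$, define
$$r_y=P_y/Q_y,\qquad \chi_j=\theta+\sup_{y\ge t_0}\frac1{\varphi(y)}\int P_y\min(r_y,1/\delta_0).$$
Note that $\chi_j\le\theta+1/\delta_0$.

**Lemma A.3.** *At depth $j\ge1$, for $y\ge t_0$ and $\delta_0\le\delta\le1$,*
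$$H^2(\bar Q_y,\bar Q_{y+\delta})\le C\chi_j\delta^2.$$

*Proof.* Let $Z$ be the integral in (7). Comparing both measures with $A$ gives
$$H^2(Q_y,Q_{y+\delta})\le2\int Z^2/Q_y+2\delta^2\varphi(y).$$
The function $\Phi(x)=x^2/(1+x)$ is increasing, convex and at most $x\min(1,x)$. Since $Z\le Q_y$, Jensen's inequality gives
$$Z^2/Q_y\le2Q_y\Phi(Z/Q_y)\le2\int_y^{y+\delta}P_u\min(1,\delta P_u/Q_y)\,du .$$
By (7), $Q_y\ge Q_u/e$ in this range. Also, $\min(1,\delta r_u)\le\delta\min(r_u,1/\delta_0)$. Hence $\int Z^2/Q_y\le C\delta^2\varphi(y)\chi_j$. Now normalize, using (4) and $\varphi(y+\delta)\ge\varphi(y)/e$. $\square$

For $y\ge t_0$ and $k\ge d-1$, let $s_k=s_k(y)$ be the solution $s$ of $ks\,\kappa(y+s)=1$. Then $1/k\le s_k\le C/d$.

**Lemma A.4.** *There is a constant $C_1$ such that, at depth $j+1\ge2$, for $y\ge t_0$ and $\delta_0\le s\le s_k$,*
$$\bar P_y^k\big(r_y>\Gamma(s)\big)\le C(\theta s+k\chi_js^2),\qquad\text{where }\ \Gamma(s)=\frac{C_1L}{s\,(1+k\kappa(y+s))}.$$
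*Moreover, $\Gamma(s_k)\le C_1L$.*

*Proof.* Call $u\in[y+s,y+2s]$ *good* for a record if
$$\bar P_y^k\le4\bar P_u^k\qquad\text{and}\qquad 1+\lambda_u\ge\frac{1+k\kappa(u)}{25L}.$$
We have $H^2(R_y,R_u)\le\theta(u-y)$. By (4), (8) and Lemma A.3, the first condition fails with $\bar P_y^k$-probability at most $C(\theta s+k\chi_js^2)$.

The second condition always holds if $k\kappa(u)\le24L$. Otherwise, by the Chernoff bound, it fails with $\bar P_u^k$-probability at most $e^{-k\kappa(u)/8}\le d^{-3}\le s$. So the event that the first condition holds and the second fails has $\bar P_y^k$-probability at most $4s$.

By Markov's inequality, outside an event of the claimed probability, at least half of the interval is good. Throughout the interval,
$$(\varphi(u)/\varphi(y))^k\ge e^{-2sk\kappa(y+2s)}\ge c,$$
because $s\le s_k$ and $\kappa(y+2s)\le C\kappa(y+s)$. Equations (6), (8) and (9) now give
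$$Q_y\ge e^{-2s}\int_{y+s}^{y+2s}(1+\lambda_u)P_u\,du\ge\frac{c\,s\,(1+k\kappa(y+s))}{L}\,P_y .$$
This proves the first claim. The second follows from the definition of $s_k$. $\square$

**Lemma A.5.** *For all sufficiently large $j$, we have $\chi_j\le C\theta L^2$.*

*Proof.* Work at depth $j+1$ and fix $y\ge t_0$. Suppose first that $s_k\ge\delta_0$. Apply Lemma A.4 at the $O(L)$ scales $s=s_k,s_k/2,\dots$, ending in $[\delta_0,2\delta_0)$. Since $\Gamma(s/2)\le C\Gamma(s)$,
$$\int\bar P_y^k\min(r_y,1/\delta_0)\le C_1L+CL\sum_s\frac{\theta+k\chi_js}{1+k\kappa(y+s)}+C(\theta+k\chi_j\delta_0).$$
By (3) and the monotonicity of $\kappa$, we have $s/\kappa(y+s)\le C/L^3$ at every scale. So the right side is at most
$$C\theta L^2+C\chi_j/L+Ck\delta_0\chi_j .$$
Average over $k$ with weights $\pi_k\varphi(y)^{k-1}$. These sum to at most $1$, and
$$\sum_kk\pi_k\varphi(y)^{k-1}\le F'(\varphi(t_0))\le Cd^2.$$

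If instead $s_k<\delta_0$, then $k\delta_0\kappa(y+\delta_0)>1$. Lemma A.1 gives $\varphi(y)^{k-1}\le e^{-cy/\delta_0}\le e^{-cd}$. These values of $k$ contribute at most $d^3e^{-cd}$ in total.

For large $d$, we obtain $\chi_{j+1}\le C\theta L^2+\chi_j/2$. Since $\chi_1$ is finite, iteration proves the lemma. $\square$

#### A.5.4 Before the explosion

**Lemma A.6.** *At all sufficiently large depths, $H^2(\bar Q_y,\bar Q_{t_0})\le C\eta/d$ for every $y\in[-t_1,t_0]$.*

*Proof.* Write $g_j(y)$ for this quantity at depth $j$. Put $\delta=t_0-y$ and $\hat u=\max(|u|,t_0)$. At depth $j+1$, equations (7) and (8) give
$$Q_y=A+\int_y^{t_0}e^{-(u-y)}\sum_k\pi_k\varphi(|u|)^k\bar P_u^k\,du .$$
Obtain $Q'$ by replacing $\varphi(|u|)$ with $\varphi(\hat u)$. Obtain $Q''$ by also replacing $\bar P_u^k$ with $\bar P_{t_0}^k$. We bound the three resulting steps.

First, $Q'\le Q_y$, so
$$H^2(Q_y,Q')\le|Q_y|-|Q'|\le2t_0\,\mathbb P(V\le t_0)\le Ct_0\kappa(t_0).$$
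Second, subadditivity gives
$$H^2(Q',Q'')\le\theta\delta^2+\int_y^{t_0}F'(\varphi(\hat u))\,g_j(u)\,du .$$
Third, $0\le Q''-A\le\delta P_{t_0}$, so $(\sqrt{Q''}-\sqrt A)^2\le e\,\delta P_{t_0}\min(1,\delta r_{t_0})$. For large $j$, Lemma A.5 and (7) yield
$$H^2(Q'',Q_{t_0})\le C\theta L^2(\delta+\delta_0)^2 .$$

Combine these with the triangle inequality and $(p+q)^2\le(1+1/L)p^2+(1+L)q^2$, taking $p=H(Q',Q'')$. Normalization costs a factor of at most $e^{t_1}\le1+1/L$. We obtain
$$g_{j+1}(y)\le f(y)+\int_y^{t_0}K(u)g_j(u)\,du,$$
where
$$f(y)=CLt_0\kappa(t_0)+C\theta L^3(2t_0-y)^2,\qquad K(u)=(1+3/L)F'(\varphi(\hat u)).$$
The kernel is bounded and $g_j\le2$. Iteration therefore gives, uniformly in $y$ as $j\to\infty$,
$$g_j(y)\le f(t_0)\,e^{\int_y^{t_0}K}+\int_y^{t_0}|f'(u)|\,e^{\int_y^uK}du+o(1).$$

By Lemma A.1, $\int_t^{t_1}F'(\varphi)\le t_1+\log(1/\kappa(t))$ for $t_0\le t\le t_1$. The window $[-t_0,t_0]$ contributes $O(1)$ to $\int K$. Since $\log(1/\kappa(t_0))\le CL$, the factor $1+3/L$ also contributes only $O(1)$. Hence $e^{\int_y^uK}\le C/\kappa(\hat u)$.

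Finally, $|f'(u)|\le C\theta L^3\hat u$. We use (3) for $\hat u\le1/d$ and $\kappa(\hat u)\ge c$ otherwise. This gives
$$g_j(y)\le CLt_0+C\int_{-1/d}^{t_0}\frac{t_0}{\hat u}\,du+C\theta L^3t_1^2+o(1)\le CLt_0+\frac{C\theta L^5}{d^2}+o(1),$$
which is at most $C\eta/d$ for large $j$. $\square$

**Lemma A.7.** *There is a constant $C_2$ with the following property at all sufficiently large depths. Let $t_0\le T\le t_1$ and $-T\le y\le0$. Conditionally on $v$ having $k$ children,*
$$\big|(P_{-T}-C_2L\,Q_y)_+\big|\le C\,\varphi(T)^k\,k\eta/d .$$

*Proof.* The left side is at most $\varphi(T)^k$, so we may assume $k\eta/d\le1$. Then $k\le d^3$, and so $s_k(t_0)\ge\delta_0$.

Consider records with $\bar P^k_{-T}\le4\bar P^k_{t_0}$ and $r_{t_0}\le C_1L$. On these, by $\varphi(T)\le\varphi(t_0)$ and (7),
$$P_{-T}\le4P_{t_0}\le4C_1L\,Q_{t_0}\le4eC_1L\,Q_y .$$
By (4) and Lemmas A.4–A.6, the other records have $\bar P^k_{-T}$-probability at most
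$$C(\theta t_1+k\eta/d)+C(\theta s_k+k\theta L^2s_k^2)\le Ck\eta/d .\qquad\square$$

#### A.5.5 Returning to the network

Fix a depth $j$ for which Lemma A.7 holds, and an estimator $\mathtt M$ for each $n$. Let $v$ be a node whose $(j+1)$-neighborhood is a tree, and let $z$ be a neighbor of $v$. Let $U$ consist of the edge $vz$ and the depth-$j$ subtree of $v$ away from $z$. Let $\mathcal L$ be the set of leaves of that subtree, and let $\rho$ be the distance without the edges of $U$.

Condition on $G_n$ and on the weights outside $U$. For $0<x\le t_1$, we compare two experiments.

- **(I)** The source is $v$, it starts at time $0$, and $\omega(vz)=x$.
- **(II)** The source is $z$, and it starts at time $x$.

**Local description.** Put $B_\ell=x+\rho(z,\ell)$ for $\ell\in\mathcal L\cup\{z\}$. In each experiment, compute arrival times within $U$ by giving each such $\ell$ the message at time $B_\ell$. In (I), also give it to $v$ at time $0$. In both cases $X_z=x$.

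Record the timestamps in $U\setminus\{z\}$ and the times $X_\ell$ for $\ell\in\mathcal L$, writing $*$ when $X_\ell=B_\ell$. Call the record *consistent* if
$$X_\ell+\rho(\ell,\ell')\ge B_{\ell'}\qquad\text{for all }\ell\in\mathcal L,\ \ \ell'\in(\mathcal L\cup\{z\})\setminus\{\ell\}.\tag{10}$$
A leaf recorded as $*$ satisfies (10) automatically, by the triangle inequality.

For a consistent record, no path that leaves $U$ and returns can improve a computed time. So the computed times are the true ones, and every outside node $w$ has $X_w=\min_{\ell\in\mathcal L\cup\{z\}}(X_\ell+\rho(\ell,w))$. Given such a record, the adversary's view therefore has the same law in (I) and (II).

Let $\mu$ and $\nu$ be the laws of the record in (I) and (II), restricted to consistent records. Then
$$\mathbb P_{\rm I}(\mathtt M=v,\ \text{consistent})\le C_2L\,\mathbb P_{\rm II}(\mathtt M=v)+|(\mu-C_2L\nu)_+|.\tag{11}$$

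**Summation.** Integrate (11) against $e^{-x}dx$ on $(0,t_1]$, sum over $z$, and average over $v$, the graph and the outside weights. Once the weights are averaged, experiment (II) depends only on $(G_n,z,x)$, and $\sum_v\mathbb P_{\rm II}(\mathtt M=v)\le1$. Hence
$$\mathbb P(\mathtt M=v^*)\le C_2Lt_1+\mathbb P(\mathcal E)+\mathbb E\sum_{z\sim v^*}\int_0^{t_1}e^{-x}\,|(\mu-C_2L\nu)_+|\,dx.\tag{12}$$
Here $\mathcal E$ is the event that the neighborhood of $v^*$ is not a tree, or that no neighbor $z$ has both $\omega(v^*z)\le t_1$ and a consistent record. The sum is taken to be empty if the neighborhood is not a tree.

**Passing to the limit.** Put $T=x+V_z$. By Lemma A.2, $B_\ell\to T+V_\ell$ for $\ell\in\mathcal L$, and condition (10) becomes $X_\ell+V_\ell\ge T$. After shifting time by $T$, this is (5). The limiting versions of $\mu$ and $\nu$ are thus $P_{-T}$ and $Q_{-V_z}$, given the tree and the marks.

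This convergence holds in total variation. To see this, list the finitely many forests along which the nodes of $U$ can first receive the message. For each forest, the arrival times of the non-root nodes and the timestamps have joint density
$$\prod_{uw}e^{-|X_u-X_w|}\ \prod_{u\ne z}\theta e^{-\theta(\tau_u-X_u)},$$
where the first product is over the edges of $U$ with random weights. The density is supported where times increase along the forest, $X_\ell\le B_\ell$, and $X_u<\tau_u$. It converges almost everywhere when the $B_\ell$ converge, so Scheffé's lemma applies. The indicator of (10) also converges almost everywhere.

The sum in (12) is bounded by the degree of $v^*$, which is uniformly integrable. We may therefore pass to the limit and apply Lemma A.7. For $T\notin[t_0,t_1]$ we use the trivial bound $\varphi(T)^k$. Given $D=m$, the variable $V_o$ has density $m\varphi^{m-1}|\varphi'|$. So the upper limit of the last term of (12) is at most
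$$\sum_m\mathbb P(D=m)\int_0^\infty m\varphi(T)^{m-1}|\varphi'(T)|\Big(\frac{Cm\eta}d+\mathbf 1_{T\notin[t_0,t_1]}\Big)dT\le C\eta+\mathbb P(V_o\notin[t_0,t_1]).$$

To bound $\mathbb P(\mathcal E)$, take $z$ to be the first node after $o$ on the optimal infinite path. Then $T=V_o$, and the limiting form of (10) holds strictly almost surely. Hence $\limsup_n\mathbb P(\mathcal E)\le\mathbb P(V_o>t_1)$.

Finally,
$$\mathbb P(V_o>t_1)\le\varphi(t_1)^d\le1/d,\qquad \mathbb P(V_o<t_0)\le\mathbb ED\,(1-\varphi(t_0))\le Cdt_0 .$$
Substituting into (12) gives
$$\limsup_{n\to\infty}\mathbb P(\mathtt M=v^*)\le C\Big(\frac{L^2}d+dt_0+\eta\Big)\le C(\theta/d)^\beta\log^5d .\qquad\square$$
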